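\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\ud{\mathrm d}
\def\e{\mathrm e}
\def\E{\mathbb E}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cE{\mathcal E}

\title{Strategic sustainable investment without a cap on abatement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stochastic game between a firm and an impact investor of De Angelis, Graciani Rodrigues and Tankov in the case they set aside as possibly ill-posed: abatement is not capped, so both players may use singular controls. The firm is risk neutral. The investor's profit is $r^\gamma x^\beta$, where $r$ is cumulative abatement and $x$ is capacity. For every positive volatility we construct in closed form a Markov perfect equilibrium with finite payoffs when $\beta+\gamma<1$, and also when $\beta+\gamma=1$ and the firm is at least as patient as the investor. In it, abatement absorbs the investor's whole surplus from investing. We then consider smooth equilibria, whose payoffs are $C^1$ and satisfy monotonicity, growth and dynamic programming conditions. For $\beta+\gamma<1$ all of them have the payoffs and outcome of ours, although non-smooth equilibria also exist. For $\beta+\gamma>1$ there is no smooth equilibrium. Finally, the capped game has no equilibrium with two continuous nondecreasing boundaries, the form observed numerically, when abatement at the maximum rate is sufficiently expensive.
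\end{abstract}

\maketitle

\section{INTRODUCTION}

If an investor gives more capital to greener firms, a manager who cares only about profits has a reason to pay for emission abatement. De Angelis, Graciani Rodrigues and Tankov \cite{DGT} turned this mechanism into a nonzero-sum game whose state consists of cumulative abatement $R$ and production capacity $X$. They solve the game without noise. With noise they give a verification theorem and numerical solutions. In both cases two boundaries $a<b$ appear: the firm abates at full speed below $b(R)$ and the investor keeps $X$ above $a(R)$.

This picture relies on a cap $\eta_{\max}$ on the rate of abatement, which excludes large projects such as the conversion of a plant. One reason for the cap is mathematical. In \cite[Remark 2]{DGT} it is left unclear whether the stochastic game is well posed without it, and \cite[Remark 9]{DGT} argues that the deterministic game then has no equilibrium with finite payoffs. So it is not known whether the mechanism has an equilibrium when incentives alone set the pace of abatement.

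We address this question for the benchmark preferences of \cite{DGT}: a risk-neutral firm and an investor with profit $r^\gamma x^\beta$. The volatility is any positive number, and the firm cannot spend capacity that it does not have. We obtain three results.

First, there is an explicit Markov perfect equilibrium with finite payoffs if $\beta+\gamma<1$, or if $\beta+\gamma=1$ and the firm is at least as patient as the investor (Theorem \ref{thm:exist}). It has a single boundary. Below it both players act at finite rates, each keeping the other indifferent. The firm's abatement costs the investor exactly her flow surplus, so investment has zero net present value.

Second, we consider \emph{smooth} equilibria, which have $C^1$ payoffs and satisfy the monotonicity, growth and dynamic programming conditions of Definition \ref{def:smooth}. No shape is assumed for the action regions, and jumps and reflection are allowed. If $\beta+\gamma<1$, every smooth equilibrium has the payoffs and outcome of ours. If $\beta+\gamma>1$, none exists (Theorem \ref{thm:class}). Thus, when the firm is at least as patient as the investor,
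\[
\text{a smooth equilibrium exists if and only if }\ \beta+\gamma\le1 .
\]
Uniqueness does require smoothness: for $\beta+\gamma<1$ we also construct equilibria with a lump-sum project and a positive rent for the investor (Proposition \ref{prop:project}).

Third, the two-boundary picture is not universal in the capped game. There is no equilibrium with two continuous nondecreasing boundaries when $\alpha\eta_{\max}^{1-\beta-\gamma}$ is large, where $\alpha$ is the unit cost of investment (Theorem \ref{thm:cap}).

\subsection{Review of literature}
Equilibria of nonzero-sum singular control games have been constructed for one-dimensional diffusions \cite{DF,KZ} and for particular models in higher dimension \cite{DGV,Steg}. In other multidimensional models the results are conditional on solving a free boundary system \cite{PPV}.

The closest precedent for our equilibrium is due to Kwon \cite{Kwon}. In a symmetric one-dimensional contribution game he finds finite rates that keep the opponent indifferent, and he shows that asymmetry destroys that equilibrium. We use the same idea of indifference, for players with different objectives who move a two-dimensional state in different directions. The zero net present value threshold comes from competitive investment \cite{Leahy} and reappears in oligopoly \cite{BP,Steg}. Here it arises with a single investor.

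Our notion of equilibrium follows Steg \cite{Steg} in letting a deviator choose any outcome consistent with the opponent's strategy. We also borrow time stretching from \cite{KM,BR}, the concave transform of excessive functions from \cite{DK}, and the removal of a drift discontinuity from \cite{LS}.

\subsection{Structure of the paper}
Section \ref{sec:model} contains the model and the statements. Section \ref{sec:exist} proves existence. Section \ref{sec:class} treats uniqueness and nonexistence, and Section \ref{sec:cap} treats the capped game. Section \ref{sec:concl} concludes.

\section{Model formulation and main results}\label{sec:model}

\subsection{Model formulation}
The state space is $S\triangleq(0,\infty)\times[0,\infty)$. Fix $\sigma,\alpha,\rho,\bar\rho>0$ and $\mu<\rho\wedge\bar\rho$, and put $\delta\triangleq\rho-\mu$, $\bar\delta\triangleq\bar\rho-\mu$. The investor's profit is
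\[
\Pi(r,x)=f(r)x^\beta,\qquad \beta\in(0,1),\quad f\in C^\infty((0,\infty)),\quad f(0+)=0,\quad f'>0 .
\]
The \emph{Cobb--Douglas case} is $f(r)=r^\gamma$ with $\gamma\in(0,1)$. There we write $p\triangleq\gamma/(1-\beta)$, so that $p-1$ has the sign of $\beta+\gamma-1$. The letter $K$ denotes constants that may change from line to line.

Both players may make lump-sum moves, possibly in reply to each other. We therefore use an auxiliary clock $t$, along which calendar time $T_t$ stops during such moves. A \emph{play} from $(r,x)\in S$ consists of continuous adapted processes $T,\xi,\nu,M$, null at zero, on some filtered probability space satisfying the usual conditions. We require that $T,\xi,\nu$ are nondecreasing, $T_\infty=\infty$, $M$ is a local martingale with $\langle M\rangle=T$, and the state $Z=(R,X)$ given by
\[
R=r+\xi,\qquad \ud X=\mu X\ud T+\sigma X\ud M+\ud\nu-\ud\xi,\qquad X_0=x,
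\]
satisfies $X\ge0$. Here $\xi$ is abatement and $\nu$ is investment. In calendar time $M$ is a Brownian motion $B$. Ordinary c\`adl\`ag controls give plays: at each jump, stop $T$ and carry out first the investment and then the abatement. The payoffs of the firm and the investor are
\[
\mathcal J^F\triangleq\E\int_0^\infty\e^{-\bar\rho T}X\,\ud T,\qquad
\mathcal J^I\triangleq\E\int_0^\infty\e^{-\rho T}\big(\Pi(Z)\,\ud T-\alpha\,\ud\nu\big),
\]
with $\mathcal J^I=-\infty$ if the expected cost is infinite.

A \emph{Markov strategy} of the firm is a Borel rate $\eta:S\to[0,\infty]$, where $\infty$ means acting at once. A play \emph{follows} $\eta$ if $\ud\xi=\eta(Z)\ud T$ on $\{\eta(Z)<\infty\}$ and $\ud T=0$ on $\{\eta(Z)=\infty\}$. Strategies $\iota$ of the investor are defined in the same way, with $\nu$ in place of $\xi$. For example, $\iota=\infty\cdot1_{\{x\le a(r)\}}$ is reflection at $a$.

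\begin{definition}\label{def:mpe}
A pair $(\eta,\iota)$ is a (Markov perfect) equilibrium with payoffs $v,w:S\to\mathbb R$ if, from every $z\in S$:
\begin{itemize}
\item[(i)] some play, called the equilibrium play, follows both strategies and has $\mathcal J^I=v(z)$ and $\mathcal J^F=w(z)$;
\item[(ii)] every play that follows $\eta$ has $\mathcal J^I\le v(z)$, and every play that follows $\iota$ has $\mathcal J^F\le w(z)$.
\end{itemize}
\end{definition}

Deviations may thus be singular and depend on the whole history. A lump sum followed by an equilibrium play is a deviation, so $C^1$ equilibrium payoffs satisfy
\begin{equation}\label{eq:grad}
v_x\le\alpha,\qquad w_r\le w_x .
\end{equation}
The gain processes of the two players are
\[
G^F\triangleq\e^{-\bar\rho T}w(Z)+\int_0^\cdot\e^{-\bar\rho T}X\ud T,\qquad
G^I\triangleq\e^{-\rho T}v(Z)+\int_0^\cdot\e^{-\rho T}(\Pi(Z)\ud T-\alpha\ud\nu).
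\]

\begin{definition}\label{def:smooth}
An equilibrium is smooth if:
\begin{itemize}
\item[(S1)] $v,w\in C^1(S)$ and $w_x\ge0$. For each $r$, $v(r,x)=o(x)$ and $w(r,x)=O(x)$ as $x\to\infty$.
\item[(S2)] $G^F$ and $G^I$ are local martingales along the equilibrium plays. From every state each player has an \emph{idle play}: it follows the opponent's strategy, the player's own control is zero, and the player's gain process is a local supermartingale.
\item[(S3)] Along the equilibrium plays, $\ud\nu$ is carried by $\cM\triangleq\{v_x=\alpha\}$ and $\ud\xi$ is carried by $\{w_r=w_x\}$.
\end{itemize}
\end{definition}

The inequality $w_x\ge0$ says that capacity does not hurt the firm, and the growth rates agree with the boundary conditions used in \cite[Section 5]{DGT}. Conditions (S2) and (S3) are the dynamic programming principle and the first-order conditions on which verification arguments rest. We take them as part of the definition.

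\subsection{Main results, part 1: the game without a cap}
Let $\cL\triangleq\frac12\sigma^2x^2\partial_{xx}+\mu x\partial_x$. Let $-m<0$ and $n>1$ be the roots of $\frac12\sigma^2z(z-1)+\mu z=\rho$, and define $\bar m,\bar n$ in the same way from $\bar\rho$. If nobody ever acts, the payoffs are $x/\bar\delta$ and $\lambda\Pi$, where $\lambda^{-1}\triangleq\frac12\sigma^2(m+\beta)(n-\beta)$. The investor's flow surplus and her break-even boundary are
\[
g(r,x)\triangleq\Pi(r,x)-\alpha\delta x,\qquad
c(r)\triangleq\Big(\frac{n-1}{n-\beta}\,\frac{f(r)}{\alpha\delta}\Big)^{\frac1{1-\beta}} .
\]
Define smooth functions $C$ and $W$ on $(0,\infty)$ by
\begin{equation}\label{eq:CW}
C(r)\triangleq\frac1{\bar\delta}\int_0^rc(y)^{\bar m}\exp\Big(-\int_y^r\frac{\bar m\,\ud z}{c(z)}\Big)\ud y,\qquad
W\big(r+c(r)\big)\triangleq\frac{c(r)}{\bar\delta}+\frac{C(r)}{c(r)^{\bar m}} .
\end{equation}
For $x>c(r)$ set
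\begin{equation}\label{eq:above}
v=\lambda\Pi-\frac{\alpha(1-\beta)}{m+\beta}\,\frac{c(r)^{m+1}}{x^{m}},\qquad w=\frac x{\bar\delta}+\frac{C(r)}{x^{\bar m}},\qquad\eta^*=\iota^*=0 .
\end{equation}
For $x\le c(r)$, with $W$ and its derivatives evaluated at $r+x$, set
\begin{equation}\label{eq:below}
v=\alpha x,\qquad w=W,\qquad\eta^*=\frac g\alpha,\qquad
\iota^*=\frac{\bar\rho W-\mu xW'-\frac12\sigma^2x^2W''-x}{W'} .
\end{equation}

\begin{theorem}[\bf Explicit equilibrium]\label{thm:exist}
Assume that, as $r\to\infty$, either $f(r)=o(r^{1-\beta})$, or $f(r)=O(r^{1-\beta})$ and $\bar\rho\le\rho$. Then $(\eta^*,\iota^*)$ is a smooth equilibrium with the payoffs \eqref{eq:above}--\eqref{eq:below}. Its outcome in calendar time is the unique strong solution of
\begin{equation}\label{eq:sde}
\ud R=\eta^*(Z)\ud t,\qquad\ud X=\big(\mu X+\iota^*(Z)-\eta^*(Z)\big)\ud t+\sigma X\ud B .
\end{equation}
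Moreover, $w>x/\bar\delta$ and $v<\lambda\Pi$ for $x>0$.
\end{theorem}

So the firm gains and the investor loses, compared with a world in which nobody acts. In the Cobb--Douglas case with $\beta+\gamma=1$ we have $c(r)=c(1)r$, and below this line the rates are simply
\[
\eta^*=\frac{r^{1-\beta}x^\beta}\alpha-\delta x,\qquad\iota^*=\bar\rho r-\frac{\bar m\bar\delta}{(\bar m+1)c(1)}\,x .
\]

\begin{theorem}[\bf Uniqueness and nonexistence]\label{thm:class}
Consider the Cobb--Douglas case.
\begin{itemize}
\item[(i)] If $\beta+\gamma<1$, every smooth equilibrium has the payoffs \eqref{eq:above}--\eqref{eq:below}, and its equilibrium plays solve \eqref{eq:sde} in calendar time.
\item[(ii)] If $\beta+\gamma>1$, there is no smooth equilibrium.
\end{itemize}
\end{theorem}

\begin{remark}
The argument in \cite[Remark 9]{DGT} takes the investor's best response to each fixed abatement path and lets the firm optimize against that rule. It shows that this rule is not part of an equilibrium with finite payoffs. It does not cover a firm whose abatement reacts to investment, as $\eta^*$ does.
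\end{remark}

\subsection{Main results, part 2: the game with a cap}
The capped game admits only plays with $\ud\xi\le k\,\ud T$, where $k\triangleq\eta_{\max}$. A \emph{two-boundary equilibrium} is an equilibrium of this game with
\[
\eta=k\,1_{\{x\le b(r)\}},\qquad\iota=\infty\cdot1_{\{x\le a(r)\}},
\]
where $0<a<b$ are continuous and nondecreasing on $(0,\infty)$. The function $g(r,\cdot)$ is maximal at $a_0(r)\triangleq(\beta f(r)/(\alpha\delta))^{1/(1-\beta)}$, with value $g^*(r)=\alpha\delta\frac{1-\beta}\beta a_0(r)$.

\begin{theorem}[\bf Failure of the two-boundary structure]\label{thm:cap}\
\begin{itemize}
\item[(i)] If $f$ has polynomial growth, every two-boundary equilibrium satisfies
\[
v(r,0)\le\int_0^\infty\e^{-\rho t}\big(g^*(r+kt)-\alpha k\big)\ud t,\qquad r>0 .
\]
\item[(ii)] In the Cobb--Douglas case there is $\Lambda=\Lambda(\mu,\sigma,\rho,\bar\rho,\beta,\gamma)<\infty$ such that no two-boundary equilibrium exists when $\alpha k^{1-\beta-\gamma}\ge\Lambda$.
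\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $f$ is bounded and $\alpha k\ge\sup g^*$. By (i), no two-boundary equilibrium has $v\ge0$, as the verification theorem of \cite{DGT} requires. On the other hand $\eta^*\le k$, so Theorem \ref{thm:exist} gives an explicit equilibrium of the capped stochastic game.
\end{remark}

\section{Proof of the existence theorem}\label{sec:exist}

Let $v,w$ be $C^1$ on $S$ and smooth up to either side of a smooth curve $x=c(r)>0$. By the occupation formula for $X-c(R)$, no play spends calendar time on the curve. Mollification then justifies It\^o's formula:
\begin{equation}\label{eq:ito}
\begin{aligned}
\e^{\bar\rho T}\ud G^F&=(\cL w-\bar\rho w+X)\ud T+(w_r-w_x)\ud\xi+w_x\ud\nu+\sigma Xw_x\ud M,\\
\e^{\rho T}\ud G^I&=(\cL v-\rho v+\Pi)\ud T+(v_r-v_x)\ud\xi+(v_x-\alpha)\ud\nu+\sigma Xv_x\ud M .
\end{aligned}
\end{equation}

We also need a bound on capacity. In calendar time let $\cE_t\triangleq\e^{(\mu-\sigma^2/2)t+\sigma B_t}$ and $\cE^*_t\triangleq\sup_{s\le t}\cE_t/\cE_s$. Suppose that investment occurs only when $X\le a(R)$, with $a$ continuous and nondecreasing. Until the first investment we have $X_t\le x\cE_t$. Afterwards, by considering the last time at which $X\le a(R)$,
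\begin{equation}\label{eq:refl}
X_t\le a(R_t)\cE^*_t,\qquad\text{where }\ \E\,\cE_t^*\le K_\varepsilon\e^{(\mu^++\varepsilon)t}\ \text{ for every }\varepsilon>0 .
\end{equation}
The moment bound follows from time reversal and Doob's inequality with an exponent close to one.

\begin{lemma}\label{lem:hjb}
The functions in \eqref{eq:above}--\eqref{eq:below} satisfy $v,w\in C^1(S)$, $0<v_x\le\alpha$, $0<w_x<1/\bar\delta$ and $w_r\le w_x$. Also $\eta^*,\iota^*\ge0$ and $\iota^*(r,0)>0$. Off the curve $x=c(r)$,
\begin{equation}\label{eq:hjb}
\cL v-\rho v+\Pi+\eta^*(v_r-v_x)=0,\qquad\cL w-\bar\rho w+x+\iota^*w_x=0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta=\frac12\sigma^2(m+1)(n-1)$, we have $\lambda(m+\beta)\Pi(r,c)=\alpha(m+1)c$. Hence $v-\alpha x$ and its $x$-derivative vanish on the curve, and then so does its $r$-derivative. Above the curve $v$ is increasing and concave in $x$. This proves the claims on $v$. Also $g\ge0$ for $x\le c$, because $(n-1)/(n-\beta)<1$.

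Put $q\triangleq w_x(r,c(r)+)=1/\bar\delta-\bar mCc^{-\bar m-1}$. As $c$ is increasing,
\[
0<\bar m\bar\delta\,C(r)=\int_0^rc(y)^{\bar m+1}\,\partial_y\exp\Big(-\int_y^r\frac{\bar m\,\ud z}{c(z)}\Big)\ud y<c(r)^{\bar m+1},
\]
so $0<q<1/\bar\delta$. Differentiating \eqref{eq:CW} gives
\begin{equation}\label{eq:ode}
C'=c^{\bar m}/\bar\delta-\bar mC/c=qc^{\bar m},\qquad W'(r+c(r))=q(r).
\end{equation}
Thus $w_r=w_x=q$ on both sides of the curve. Above it, $w_{rx}<0<w_{xx}$. So there $q<w_x<1/\bar\delta$ and $w_r<w_x$. Moreover
\begin{equation}\label{eq:Wpp}
W''(r+c)=\frac{w_{rx}+c'w_{xx}}{1+c'}(r,c+)<w_{xx}(r,c+).
\end{equation}

If $x\le c(r)$, write $r+x=r_0+c(r_0)$. Then $r_0\le r$ and $x\le c(r_0)$. The polynomial
\[
H(y)=\tfrac12\sigma^2y^2w_{xx}(r_0,c(r_0)+)+\mu yW'(r+x)-\bar\rho W(r+x)+y
\]
is convex, negative at $0$ and zero at $c(r_0)$. By \eqref{eq:Wpp}, $W'\iota^*\ge-H(x)\ge0$, and the last inequality is strict at $x=0$. Finally, \eqref{eq:hjb} follows by substitution.
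\end{proof}

Since $W(0+)=0$, the lemma gives
\begin{equation}\label{eq:lin}
0\le v\le\alpha x,\qquad0\le w\le(r+x)/\bar\delta .
\end{equation}

\begin{lemma}\label{lem:sde}
Under the assumptions of Theorem \ref{thm:exist}, equation \eqref{eq:sde} has a unique global strong solution in $S$ from every initial state. It also has a global solution when either rate is replaced by zero.
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz away from the curve and from $x=0$. Near the curve use the coordinates $(r,y)$, $y=x-c(r)$. The drift has the form $b_0+1_{\{y\le0\}}b_1$ with smooth vector fields $b_0,b_1$. The map
\[
(r,y)\mapsto(r,y)-(y\wedge0)^2\,b_1(r,0)/(\sigma c(r))^2
\]
is a local $C^1$ diffeomorphism, smooth on either side of $\{y=0\}$. Its second derivative in $y$ cancels the jump of the drift in It\^o's formula. The transformed coefficients are continuous and piecewise smooth, hence locally Lipschitz.

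Near $x=0$ the pair $(R,X/\cE)$ solves a random ordinary differential equation with continuous coefficients, and $\iota^*-\eta^*>0$. So $X$ cannot reach zero. From $x=0$ a solution exists by Peano's theorem, and every solution has $X_t\ge\varepsilon t$ for small $t$ and some $\varepsilon>0$. The Lipschitz constant between two solutions is then $O(t^{\beta-1})$, which is integrable. Gronwall's lemma gives uniqueness, and hence adaptedness.

There is no explosion, because $\eta^*\le\Pi(r,c(r))/\alpha=Kc(r)\le K(1+r)$ and $\iota^*$ is bounded for $r$ in compact subsets of $(0,\infty)$. The same arguments apply when one rate is removed. If $\iota^*$ is removed, we let the state rest once $X$ reaches zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exist}]
By \eqref{eq:ito} and Lemma \ref{lem:hjb}, $G^F$ is a nonnegative local supermartingale along every play that follows $\iota^*$. Hence $\mathcal J^F\le w$. Likewise $G^I$ is a local supermartingale along every play that follows $\eta^*$. If the expected cost is finite, $G^I$ has an integrable lower bound. Hence $\mathcal J^I\le v$.

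Along \eqref{eq:sde} both processes are martingales. Indeed their finite variation parts vanish, $v_x,w_x$ are bounded, and the rates are bounded on bounded time intervals. We claim that
\begin{equation}\label{eq:int}
\int_0^\infty\e^{-(\rho\wedge\bar\rho)t}\,\E[R_t+X_t]\,\ud t<\infty .
\end{equation}
If $f=o(r^{1-\beta})$, then $c(r)=o(r)$. So $R_t\le K_\varepsilon\e^{\varepsilon t}$ for every $\varepsilon>0$, and \eqref{eq:refl} gives \eqref{eq:int}. In the other case $\bar\rho\le\rho$, and we already know that $\int_0^\infty\e^{-\bar\rho t}\E X_t\ud t\le w(r,x)$. Young's inequality gives $\eta^*\le\Pi/\alpha\le\frac{\bar\rho}2(1+r)+Kx$. Therefore
\[
1+R_t\le(1+r)\e^{\bar\rho t/2}+K\int_0^t\e^{\bar\rho(t-s)/2}X_s\ud s,
\]
and \eqref{eq:int} follows again.

Since $\ud(R+X)=\mu X\ud t+\sigma X\ud B+\ud\nu$, integration by parts and \eqref{eq:int} show that the expected cost is finite. By \eqref{eq:lin} and \eqref{eq:int}, the terminal terms in $\E G^F_t$ and $\E G^I_t$ vanish along a sequence $t\to\infty$. So $\mathcal J^F=w$ and $\mathcal J^I=v$.

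Conditions (S1)--(S3) now follow from the two lemmas. The last two inequalities of the theorem are clear from \eqref{eq:above} for $x\ge c(r)$. They extend below the curve because $w_x<1/\bar\delta$ and $\Pi/x$ decreases in $x$.
\end{proof}

\section{The structure of smooth equilibria}\label{sec:class}

In this section we work in the Cobb--Douglas case. Define
\[
\Phi(r,x)\triangleq\frac{\lambda(m+\beta)\Pi(r,x)-\alpha(m+1)x}m .
\]
Every function of the form $u=\lambda\Pi+A(r)x^{-m}-\alpha x$ satisfies
\begin{equation}\label{eq:Phi}
mu+xu_x=m\Phi,\qquad(m+1)u_x+xu_{xx}=m\Phi_x .
\end{equation}
Choosing $A$ so that $u_x(r,y)=0$ shows that $\Phi(r,y)$ is the investor's payoff from $(r,0)$ if she reflects $X$ at $y$ and the firm is idle. The expected cost of this policy is $\alpha y(1+1/m)$.

The function $\Phi(r,\cdot)$ is strictly concave and vanishes at $0$ and $c(r)$. Its maximizer and maximum are
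\[
\hat a(r)=\beta^{\frac1{1-\beta}}c(r)<a_0(r),\qquad\hat U(r)=\hat U(1)r^p .
\]
They are the optimal boundary and the value at $x=0$ of the investor in isolation (cf.\ \cite[Section 5.1]{DGT}).

Until Subsection \ref{sec:project}, $v$ and $w$ are the payoffs of an arbitrary smooth equilibrium, and the letters $C,q,W$ refer to that equilibrium. The idle plays give $v\ge0$ and $w\ge x/\bar\delta$. We use two facts repeatedly:
\begin{itemize}
\item A play cannot stay forever in a set where $\ud T=0$.
\item If $T=0$ up to a stopping time along an equilibrium play, then $G^F$ and $G^I$ are constant up to that time. This holds because they are continuous local martingales of finite variation.
\end{itemize}

\subsection{The region without investment}

\begin{lemma}\label{lem:conc}
For each $r$, $x^{\bar m}(w(r,x)-x/\bar\delta)$ is a concave function of $x^{\bar m+\bar n}$. For each $x_0>0$ there are constants $C,D\ge0$ such that the convex function $\psi(x)=x/\bar\delta+Cx^{-\bar m}+Dx^{\bar n}$ dominates $w(r,\cdot)$ and equals it at $x_0$.
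\end{lemma}

\begin{proof}
In the firm's idle play, $X$ dominates the uncontrolled process $x\cE$. Stop $G^F$ when $x\cE$ leaves an interval $(x_1,x_2)$, and use $w_x\ge0$. It follows that $w(r,\cdot)$ dominates, on this interval, the solution of $\cL\psi-\bar\rho\psi+x=0$ with the same boundary values. Under the stated transformation these solutions are the affine functions, which proves concavity. A tangent to a nonnegative concave function on $(0,\infty)$ has nonnegative intercept and slope.
\end{proof}

The next lemma is the key step. It shows that the firm abates only where the investor is willing to invest.

\begin{lemma}\label{lem:delay}
On $\mathcal I\triangleq\{x>0,\ v_x<\alpha\}$ we have $w_r<w_x$ and
\[
\cL w-\bar\rho w+x=0,\qquad\cL v-\rho v+\Pi=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Take the equilibrium play from $(r_0,x_0)\in\mathcal I$, up to its hitting time $\tau$ of $\cM$. Let $\psi$ be the majorant of Lemma \ref{lem:conc} at this point. By (S3) there is no investment before $\tau$, so the positive process $Y\triangleq X+\xi$ satisfies $\ud Y=\mu X\ud T+\sigma X\ud M$. By \eqref{eq:grad}, $w(Z)\le w(r_0,Y)\le\psi(Y)$.

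Thus $N\triangleq\e^{-\bar\rho T}(\psi(Y)-w(Z))$ is nonnegative and $N_0=0$. By (S2), its finite variation part is $\int\e^{-\bar\rho T}H(X,Y)\ud T$, where
\[
H(x,y)\triangleq\tfrac12\sigma^2x^2\psi''(y)+\mu x\psi'(y)-\bar\rho\psi(y)+x .
\]
Now $H(\cdot,y)$ is convex, $H(0,y)<0$ and $H(y,y)=0$. Hence $H(x,y)<0$ for $0\le x<y$. So $N$ is a nonnegative local supermartingale starting at zero. Consequently, before $\tau$ we have $N=0$, and $\ud T=0$ on $\{\xi>0\}$.

\emph{Step 2.} Suppose that $\mathbb P(T_\tau>0)>0$. On that event the state moves as $(r_0,x_0\cE)$ for a positive calendar time, and $x_0\cE$ covers a neighbourhood of $x_0$. Since $N=0$, we get $w(r_0,\cdot)=\psi$ near $x_0$.

Otherwise the state slides to $\cM$ along the line $r+x=s_0\triangleq r_0+x_0$ in zero calendar time. On this segment $v$ is constant and $v_x$ is not. So there are rationals $r_1<r_2$ such that $s_0$ is a simple zero of
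\[
s\mapsto v(r_1,s-r_1)-v(r_2,s-r_2).
\]
Simple zeros of a $C^1$ function are isolated. This alternative is therefore possible for only countably many $s_0$.

On each interval of the section of $\mathcal I$ at $r_0$, the concave function of Lemma \ref{lem:conc} is thus locally affine outside a countable set. Its derivative is continuous and has countable range, so it is constant. This proves the equation for $w$.

\emph{Step 3.} Locally in $\mathcal I$ we now have $w=x/\bar\delta+C(r)x^{-\bar m}+D(r)x^{\bar n}$ with $C,D\ge0$. Evaluation at two fixed values of $x$ shows that $C,D$ are $C^1$. Differentiating the equation for $w$ gives
\[
x(\cL-\bar\rho)(w_r-w_x)=\sigma^2x^2w_{xx}+\mu xw_x+x=\bar\rho w+\tfrac12\sigma^2x^2w_{xx}>0 .
\]
So the nonpositive function $w_r-w_x$ cannot vanish in $\mathcal I$. By (S3) nobody acts in $\mathcal I$, and the local martingale property of $G^I$ gives the equation for $v$.
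\end{proof}

\begin{lemma}\label{lem:shape}
We have $\cM=\{x\le a(r)\}$ for a continuous function $a$ with $\hat a\le a\le c$. The rent $U(r)\triangleq v(r,0)$ equals $\Phi(r,a(r))$. If $U(r)<\hat U(r)$, then $g(r,a(r))>\rho U(r)$. For $x\ge a(r)$ we have $w=x/\bar\delta+C(r)x^{-\bar m}$, with $C\ge0$ of class $C^1$.
\end{lemma}

\begin{proof}
Fix $r$, and put $u=v-\alpha x$ and $h=\rho u-g$. The open set $\{x>0:u_x<0\}$ is nonempty by (S1), and on it $\cL u=h$. None of its components starts at $0$. Indeed, a solution bounded near $0$ has the form $v=\lambda\Pi+Dx^n$, and then $v_x(0+)=\infty$.

The equation $\cL u=h$ says that $(x^{2\mu/\sigma^2}u_x)_x$ has the sign of $h$. Also $u_x=0$ at the finite endpoints of components. So $h$ cannot be positive throughout a right neighbourhood of a left endpoint. In particular $h\le0$ at left endpoints, and similarly $h\ge0$ at finite right endpoints.

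If $(x_1,x_2)$ were a bounded component, we would have
\[
g(r,x_1)\ge\rho u(x_1)>\rho u(x_2)\ge g(r,x_2).
\]
Then $g_x<0$ on $[x_2,\infty)$ by concavity. Hence $h_x(x_2)>0$, and $h>0$ on a maximal interval $(x_2,x_3)$. No component starts in $[x_2,x_3)$, so $u$ is constant and $h$ is increasing there. Thus $x_3=\infty$, contrary to $v=o(x)$.

The set is therefore a half-line $(a(r),\infty)$. On it, (S1) gives $v=\lambda\Pi+A(r)x^{-m}$ and the stated form of $w$. By \eqref{eq:Phi} and the equation for $u$,
\[
U=\Phi(r,a),\qquad0\ge a\,u_{xx}(a+)=m\Phi_x(r,a),\qquad g(r,a)-\rho U=-\tfrac12\sigma^2ma\,\Phi_x(r,a).
\]
These relations and $U\ge0$ give the remaining claims. In particular, $a$ is continuous because $\Phi(r,\cdot)$ is strictly decreasing on $[\hat a,c]$.
\end{proof}

\subsection{The region with investment}
On $\{x<a(r)\}$ we have $v=\alpha x+U(r)$. There the finite variation part of $\e^{\rho T}\ud G^I$ is
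\begin{equation}\label{eq:drift}
(g-\rho U)\,\ud T+(U'-\alpha)\,\ud\xi .
\end{equation}
It vanishes along equilibrium plays and is nonpositive along the investor's idle plays.

\begin{lemma}\label{lem:M}\
\begin{itemize}
\item[(i)] If $U(r)<\hat U(r)$, then $U'(r)\le\alpha$.
\item[(ii)] We have $w_x(w_x-w_r)=0$ on $\cM$. Moreover, $w_x$ is constant on every segment of a line $r+x=s$ whose interior lies in $\{0<x<a(r)\}$.
\item[(iii)] Suppose that $w_x(r,0)>0$ for all $r$ in an open interval $J$. Then either $U=0$ on $J$, or $U=\hat U$ and $\hat U'\ge\alpha$ on $J$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise both coefficients in \eqref{eq:drift} are positive near a point slightly below $(r,a(r))$. The investor's idle play from that point has $T=\xi=\nu=0$ forever, which is impossible.

(ii) Take a point with $0<x<a(r)$, $g\ne\rho U$ and $w_r<w_x$. Near it the equilibrium play has $\xi=0$ by (S3), and then $T=0$ by \eqref{eq:drift}. So it leaves the neighbourhood by investment alone, with $w$ constant. Hence $w_x=0$ at that point. Points with $0<x<a(r)$ and $g\ne\rho U$ are dense in $\cM$, which gives the identity.

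Near an interior point of $\cM$ where $w_x>0$, it follows that $w$, and hence $w_x$, depends on $r+x$ only. On the segment, $w_x$ is thus continuous and locally constant wherever it is nonzero. So it is constant.

(iii) Suppose that $U>0$ and $U'\le\alpha$ near some $r\in J$. Near $(r,0)$ we have $g<\rho U$ and $w_r=w_x>0$. By \eqref{eq:drift}, the equilibrium play from $(r,0)$ has $T=0$ while it stays in this neighbourhood. Then $0=\ud w(Z)=w_x\ud\nu$, so $\nu=0$. The constraint $X\ge0$ forces $\xi=0$, and the play never moves. This is impossible.

By (i), the open set $\{0<U<\hat U\}$ therefore misses $J$. So $U=0$ on $J$ or $U=\hat U$ on $J$. In the second case the previous paragraph also excludes $\hat U'<\alpha$.
\end{proof}

\begin{lemma}\label{lem:q}
Call an open interval \emph{good} if on it $a$ is $C^1$ with $a'>0$.
\begin{itemize}
\item[(i)] Every open interval on which $\hat U'>\alpha$ is good.
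\item[(ii)] On a good interval $q(r)\triangleq w_x(r,a(r))>0$ and $C'=qa^{\bar m}=a^{\bar m}/\bar\delta-\bar mC/a$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Where $U=\hat U$, tangency gives $U'=\hat U'>\alpha$. Elsewhere $U'\le\alpha$ by Lemma \ref{lem:M}(i). So $\{U=\hat U\}$ is open and closed in the interval. If it is the whole interval, then $a=\hat a$. If it is empty, then $a>\hat a$ and $\Phi_x(r,a)<0$. The implicit function theorem gives $a\in C^1$ and
\[
-\Phi_x(r,a)\,a'=\Phi_r(r,a)-U'\ge\Phi_r(r,\hat a)-\alpha=\hat U'-\alpha>0 .
\]

(ii) We have $q=1/\bar\delta-\bar mCa^{-\bar m-1}\ge0$, and $C'a^{-\bar m}\le q$ by \eqref{eq:grad}. If $q(r)=0$, then $C(r)>0$ and $C'(r)\le0$. This gives $q'(r)>0$, which is impossible at a minimum of $q$. So $q>0$, and Lemma \ref{lem:M}(ii) gives the equation.
\end{proof}

\subsection{Decreasing returns to scale}

\begin{proof}[\bf Proof of Theorem \ref{thm:class}(i)]
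Here $p<1$, so $\hat U'>\alpha$ near zero. Let $(0,r_1)$ be the largest good interval starting at zero, and suppose that $r_1<\infty$.

As $a(0+)=0$, every $s\in J\triangleq(0,r_1+\hat a(r_1))$ equals $r+a(r)$ for some $r<r_1$. The segment from $(r,a(r))$ to $(s,0)$ has its interior below the graph of $a$. This is because $a$ increases up to $r_1$ and is at least $\hat a(r_1)$ afterwards. Lemmas \ref{lem:M}(ii) and \ref{lem:q}(ii) give $w_x(s,0)=q(r)>0$. By Lemma \ref{lem:M}(iii), $a=c$ on $J$ or $a=\hat a$ on $J$. Thus $J$ is good, contrary to the choice of $r_1$.

So $r_1=\infty$, and the same argument gives $w_x(\cdot,0)>0$ on $(0,\infty)$. Since $\hat U'\to0$ at infinity, Lemma \ref{lem:M}(iii) leaves only $U=0$ and $a=c$. This identifies $v$.

The function $C$ solves the first equation in \eqref{eq:ode}, and $C(0+)=0$ because $C\ge0$ and $q>0$. The difference of two solutions has nonincreasing absolute value. So $C$ is given by \eqref{eq:CW}. On $\cM$ we have $w_r=w_x>0$, hence $w=W(r+x)$. This identifies $w$.

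Finally, both controls act only in $\cM$, and the finite variation parts in \eqref{eq:ito} vanish along equilibrium plays. By \eqref{eq:hjb}, this means $\ud\xi=\eta^*\ud T$ and $\ud\nu=\iota^*\ud T$.
\end{proof}

\subsection{Increasing returns to scale}
For $p>1$ the local conditions leave two possible rents for large $r$. We show that in each case one player receives less than the supposed payoff.

\begin{proof}[\bf Proof of Theorem \ref{thm:class}(ii)]
\emph{Step 1: the two candidates.} Since $\hat U'\to\infty$, some half-line is good. As above, $w_x(s,0)>0$ for all large $s$. So on a half-line either $U=0$ or $U=\hat U$, and in both cases $a$ is a multiple of $r^p$.

For large $r$ it follows that $w=W(r+x)$ on $\cM$, where $W$ is smooth and $W'(r+a(r))=q(r)>0$. Formula \eqref{eq:ito} applies. It shows that equilibrium plays from large $r$ have rates $\eta,\iota$ that vanish off $\cM$. On $\cM$, the rate $\iota$ is given by the formula in \eqref{eq:below}, and
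\[
\eta=\frac{g-\rho U}{\alpha-U'} .
\]
From now on we use calendar time, and constants do not depend on the large number $r$.

\emph{Step 2: investment is at most linear in $r$.} From $0<C'\le a^{\bar m}/\bar\delta$ we get $C=O(ra^{\bar m})$. With $a'=pa/r$, this gives $q=1/\bar\delta+O(r/a)$ and $q'=O(1/a)$. Let $s=r_0+a(r_0)$, so that $s\sim a(r_0)$ and $W''(s)=q'(r_0)/(1+a'(r_0))$. Then
\[
|W(s)-s/\bar\delta|+s|W'(s)-1/\bar\delta|+s^2|W''(s)|=O(r_0)=o(s).
\]
For $(r,x)\in\cM$ and $s=r+x$ we have $r_0\le r$. Therefore
\[
W'\iota=\frac{\bar\rho(r+x)-\mu x}{\bar\delta}-x+O(r)=O(r).
\]
Thus, for large $r$,
\begin{equation}\label{eq:iota}
\iota\le Kr,\qquad(r+x)/K\le w\le K(r+x)\quad\text{on }\cM .
\end{equation}

\emph{Step 3: the case $U=0$.} For large $r$ the region $\{x\le r\}$ lies inside $\cM$, and there $\eta=r^\gamma x^\beta/\alpha-\delta x\ge0$. Let $\mathcal G\triangleq\cL+(\iota-\eta)\partial_x+\eta\partial_r-\bar\rho$ and $\theta\triangleq(1-\gamma)/\beta\in(0,1)$. On this region, \eqref{eq:iota} and $\mathcal Gw=-x$ give
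\[
\mathcal G(x^2/r)\le Kx-\tfrac2\alpha r^{\gamma-1}x^{1+\beta},\qquad\mathcal G(w^\theta)\le-(1-\theta)\bar\rho\,w^\theta .
\]
Choose $K_1$ such that $K_1r\ge w(r,r)$ for large $r$. The substitution $x=yr^\theta$ yields
\[
K_1\mathcal G(x^2/r)+x\le r^\theta\sup_{y\ge0}\Big\{(KK_1+1)y-\tfrac{2K_1}\alpha y^{1+\beta}\Big\},
\]
and the supremum is finite. Hence, for large $K_2$, the function $\Psi\triangleq K_1x^2/r+K_2w^\theta$ satisfies $\mathcal G\Psi+x\le0$ on the region. It also satisfies $\Psi\ge w$ on $\{x=r\}$.

Start from $(r,0)$ and let $\tau\triangleq\inf\{t:X_t=R_t\}$. Since $G^F$ is a nonnegative supermartingale,
\[
w(r,0)=\mathcal J^F\le\E\Big[\int_0^\tau\e^{-\bar\rho t}X_t\ud t+\e^{-\bar\rho\tau}w(Z_\tau)1_{\{\tau<\infty\}}\Big]\le\Psi(r,0)=K_2w(r,0)^\theta .
\]
This contradicts $w(r,0)\to\infty$.

\emph{Step 4: the case $U=\hat U$.} Choose $\rho'$ with $\max\{\mu,\rho/p\}<\rho'<\rho$. Since $\gamma/p=1-\beta$, we can choose $\rho''\in(\rho/p,\rho')$ with $\gamma\rho''+\beta\rho'<\rho$. As $g\ge0$ on $\cM$, for large $r$ we have $\eta\le\rho\hat U/(\hat U'-\alpha)\le\rho''r$.

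Starting from $(r,0)$, we get $R_t\le r\e^{\rho''t}$. By \eqref{eq:iota}, also $\E X_t\le Kr\e^{\rho't}$. Jensen's inequality gives
\[
\hat U(1)r^p=v(r,0)\le\E\int_0^\infty\e^{-\rho t}R_t^\gamma X_t^\beta\,\ud t\le Kr^{\beta+\gamma}.
\]
But $p-(\beta+\gamma)=\beta(p-1)>0$, so this fails for large $r$.
\end{proof}

\subsection{Equilibria with a lump-sum project}\label{sec:project}
Here $v,w,C$ again denote the explicit functions \eqref{eq:CW}--\eqref{eq:below}.

\begin{proposition}\label{prop:project}
Consider the Cobb--Douglas case with $\beta+\gamma<1$. Let $r_1>0$ be sufficiently small and put $y=\hat a(r_1)$. Let the players use $(\eta^*,\iota^*)$ for $r>r_1$, and for $r\le r_1$ let
\[
\eta=\infty\cdot1_{\{r<r_1,\ 0<x\le y\}},\qquad\iota=\infty\cdot1_{\{x\le y\}} .
\]
This is an equilibrium. For $r<r_1$ the investor's payoff from $(r,0)$ is $U_1(r)\triangleq\hat U(r_1)-\alpha(r_1-r)>\hat U(r)$.
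\end{proposition}

\begin{proof}
Take $r_1$ so small that $\hat U'(r_1)>\alpha$ and $C(r_1)\le\hat C\triangleq y^{\bar m+1}/(\bar m\bar\delta)$. This is possible because $C(r)\le rc(r)^{\bar m}/\bar\delta$ and $r/c(r)\to0$ as $r\to0$. Concavity in $r$ gives $U_1>\hat U\ge\Phi(\cdot,y)$ on $(0,r_1)$.

By Theorem \ref{thm:exist} we need only consider $r\le r_1$. The equilibrium play waits until $X\le y$, moves to $(r_1,y)$ in zero calendar time, and then reflects $X$ at $y$. The firm receives
\[
w_1(x)=(x\vee y)/\bar\delta+\hat C(x\vee y)^{-\bar m}.
\]
The investor receives the continuous function $v_1$ that equals $\alpha x+U_1(r)$ for $x\le y$ and has the form $\lambda\Pi+A(r)x^{-m}$ for $x\ge y$. The first identity in \eqref{eq:Phi} gives $\partial_xv_1(r,y+)\le\alpha$. The second then gives $\partial_xv_1\le\alpha$ for all $x>y$, since $\Phi_x\le0$ there.

Consider deviations up to the time at which $R$ exceeds $r_1$. If the play follows $\iota$, the gain process built from $w_1$ is a local supermartingale by \eqref{eq:ito}. If the play follows $\eta$, abatement occurs only on $\{x\le y\}$, where it leaves $v_1$ unchanged. Calendar time passes only where $x>y$, $x=0$ or $r=r_1$. At such points $\cL v_1-\rho v_1+\Pi\le0$; for $r=r_1$ and $x<y$ this is the inequality $g(r_1,x)\le g(r_1,y)=\rho\hat U(r_1)$. The kink of $v_1$ at $y$ is concave. By the It\^o--Tanaka formula, the gain process built from $v_1$ is a local supermartingale too.

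From that time on, the proof of Theorem \ref{thm:exist} bounds the deviator's continuation payoff by $v(r_1,X)$ or $w(r_1,X)$. Now $v(r_1,\cdot)\le\lambda\Pi\le v_1(r_1,\cdot)$, since the last function is the value of the investor in isolation. Lemma \ref{lem:conc} gives $w(r_1,x)\le x/\bar\delta+C(r_1)x^{-\bar m}\le w_1(x)$ for $x\ge y$, and monotonicity extends $w(r_1,\cdot)\le w_1$ to $x<y$. So no deviation is profitable.
\end{proof}

\section{Two-boundary equilibria of the capped game}\label{sec:cap}

We use calendar time. For plays of the capped game with finite expected cost, integration by parts gives
\begin{equation}\label{eq:net}
\mathcal J^I=\alpha x+\E\int_0^\infty\e^{-\rho t}\big(g(Z_t)\ud t-\alpha\,\ud\xi_t\big).
\end{equation}
All deviations below keep $X$ positive after time zero, so the argument does not depend on how bankruptcy is modelled.

\begin{proof}[\bf Proof of Theorem \ref{thm:cap}]
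(i) Put $U(r)=v(r,0)$ and $\Gamma(r)=\int_0^\infty\e^{-\rho t}g^*(r+kt)\ud t$. By \eqref{eq:net}, $U\le\Gamma$. In the equilibrium play from $(r,0)$, let $\Omega_h$ be the event that $X<b(r)$ on $[0,h]$. By the pathwise bound in \eqref{eq:refl} and $a<b$, we have $\mathbb P(\Omega_h^c)=o(h)$, locally uniformly in $r$.

On $\Omega_h$ the firm abates at rate $k$ until time $h$. Conditionally on $\Omega_h$, the lump sum $X_h$ followed by the rest of the play is a play from $(r+kh,0)$ that follows $\eta$. It yields at most $U(r+kh)$. On $\Omega_h^c$ we bound the rest of the integral in \eqref{eq:net} using $\Gamma(r+kh)$. Thus
\[
U(r)\le\int_0^h\e^{-\rho t}\big(g^*(r+kt)-\alpha k\,\mathbb P(\Omega_h)\big)\ud t+\e^{-\rho h}\big[\mathbb P(\Omega_h)U+\mathbb P(\Omega_h^c)\Gamma\big](r+kh).
\]
The investor can also prevent all abatement by reflecting $X$ at any level above $b(r)$. Hence
\begin{equation}\label{eq:low}
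U(r)\ge-\alpha(1+1/m)\,b(r),
\end{equation}
and $U$ is locally bounded. So $\varphi\triangleq U-\Gamma+\alpha k/\rho$ satisfies $\varphi(r)\le\e^{-\rho h}\varphi(r+kh)+o(h)$, locally uniformly in $r$. Iterating and letting $h\to0$ gives
\[
\varphi(r)\le\e^{-\rho t}\varphi(r+kt)\le\e^{-\rho t}\alpha k/\rho .
\]
Letting $t\to\infty$ proves (i).

(ii) We first show that $a\le a_0$. Otherwise take $a_0(r)<x'<x<a(r)$, and let $X$ be the equilibrium capacity from $(r,x)$. Let the investor postpone all investment, and call the resulting capacity $\tilde X$. She waits until $\tilde X$ leaves $(x',a(r))$, or $X$ reaches $b(r)$, or $a_0(r+kt)$ reaches $x'$. Then she raises $\tilde X$ to $X$ and returns to the equilibrium play. Abatement is the same in both plays. During the wait $a_0(R)<\tilde X<X$, so $g(R,\tilde X)>g(R,X)$. By \eqref{eq:net} this deviation is profitable, a contradiction.

Now let $L\triangleq a_0(k)$. Then $a_0(k+kt)=L(1+t)^p$ and
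\[
\frac Lk=\Big(\frac\beta{\delta\,\alpha k^{1-\beta-\gamma}}\Big)^{\frac1{1-\beta}} .
\]
All constants below depend only on $\mu,\sigma,\rho,\bar\rho,\beta,\gamma$. We have $\Gamma(k)=K\alpha L$. If $L/k$ is small, part (i) and \eqref{eq:low} give $b(k)\ge2\kappa k$, where $\kappa\triangleq m/(4\rho(m+1))$.

Start the equilibrium play from $(k,\kappa k)$ and let $\zeta\triangleq\inf\{t:\cE_t=2\}$. Until $\zeta$ or the first investment, the firm abates at rate $k$. By \eqref{eq:refl} and $a\le a_0$,
\[
X_t\le k\,\cE_t\Big(\kappa-\int_0^{t\wedge\zeta}\cE_s^{-1}\ud s\Big)^++L(1+t)^p\cE^*_t .
\]
Hence $w(k,\kappa k)\le(\kappa/\bar\delta-\kappa')k+KL$ for a constant $\kappa'>0$. By never abating the firm obtains at least $\kappa k/\bar\delta$. So $\kappa'k\le KL$, which is false when $L/k$ is small.
\end{proof}

\section{Conclusions}\label{sec:concl}

A cap on abatement is not needed for the sustainable investment game to have an equilibrium. With Cobb--Douglas preferences and a firm at least as patient as the investor, a smooth equilibrium exists exactly when returns to scale are not increasing. Under decreasing returns every smooth equilibrium leaves the investor without rent, while non-smooth equilibria built on a lump-sum project give her a positive one. In the capped game, the two-boundary description fails when abatement at the maximum rate is sufficiently expensive.

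Several questions remain open. At $\beta+\gamma=1$ we have not addressed uniqueness, nor existence when $\bar\rho>\rho$. For $\beta+\gamma>1$ we have not excluded non-smooth or history-dependent equilibria. We also do not know which equilibria replace the two-boundary one in the regime of Theorem \ref{thm:cap}(ii).

\end{document}
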